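\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\def\cL{\mathcal{L}}
\def\bt{\bm{t}}
\def\bz{\bm{z}}
\def\bk{\bm{k}}
\def\bh{\bm{h}}
\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\NN{\mathbb{N}}
\def\pmsum{\sideset{}{^{\pm}}\sum}

\begin{document}

\title{Weighted Model Counting with Cardinality Constraints: What the Counts Determine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{WFOMC: What the counts determine}
\institute{}
\maketitle

\begin{abstract}
Weighted First-Order Model Counting (WFOMC) with symmetric weights records only how many models a sentence has for each domain size and each vector of predicate cardinalities. We ask what these numbers determine. We introduce the \emph{shadow} of an interpretation, which forgets the direction of its binary atoms, and prove that two equality-free sentences over unary and binary predicates have the same counts if and only if they have equally many models with each shadow. The number of variables is arbitrary. In particular, equality-free sentences about undirected graphs with the same counts have the same finite models. For FO$^2$ we also allow equality and hidden predicates, and we derive a complete invariant from the closed form for WFOMC. It follows that equality of counts is decidable for undirected FO$^2$ sentences, and that edge counts distinguish any two inequivalent stochastic block models. Finally, we show that the result for equality-free sentences fails with one ternary predicate.
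\end{abstract}

\section{Introduction}

Statistical relational models describe a random relational structure by logical formulas and weights. Inference in many such models reduces to \emph{Weighted First-Order Model Counting} \cite{vdb2011}, the evaluation of
$$\textsc{wfomc}(\Phi,w,n)=\sum_{\omega\models\Phi}w(\omega),$$
where $\omega$ ranges over the interpretations on $[n]=\{1,\dots,n\}$. Usually $w$ is \emph{symmetric}: it is a product over ground atoms of factors that depend only on the predicate and the truth value. Such a weight sees nothing of $\omega$ except the cardinalities of its predicates. The same is true of a cardinality constraint.

Malhotra and Serafini \cite{ms} give a closed form for FO$^2$ with cardinality constraints. Its terms are indexed by vectors $(\bk,\bh)$ that count the elements and the pairs of each type. They observe that any function of $(\bk,\bh)$ can serve as a weight, and so obtain more weight functions than the symmetric ones. This suggests a question: \emph{can richer weights tell more sentences apart?} In other words, what must two sentences have in common if they have equally many models under every cardinality constraint?

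On a single domain, very little. There are polynomially many cardinality vectors, against $2^{\Theta(n^2)}$ interpretations of one binary predicate. We show that the answer changes when all domain sizes are considered together, because the counts on large domains, reduced modulo primes, encode the models on small ones. Call two sentences \emph{count equivalent} if their counts agree for all domain sizes and all cardinality constraints. Our results are the following.

\begin{enumerate}
\item \emph{Without equality, the counts lose only the direction of binary atoms} (Theorem~\ref{thm:free}). This holds for any number of variables. For undirected structures, count equivalence is logical equivalence in the finite, so no weight function separates more sentences than the symmetric ones do.
\item \emph{In FO$^2$, equality causes exactly one further loss} (Theorem~\ref{thm:fo2}). The elements whose type cannot occur twice are seen only collectively. The theorem allows hidden predicates with arbitrary real weights.
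\item \emph{Count equivalence is decidable for undirected FO$^2$ sentences}, with equality (Theorem~\ref{thm:dec}).
\item \emph{Count distributions identify latent models} (Corollary~\ref{cor:mln}). This applies to two-variable Markov logic networks and to stochastic block models with any number of blocks.
\item \emph{The first result is sharp.} It fails with equality (Example~\ref{ex:run}) and with a single ternary predicate (Theorem~\ref{thm:ternary}).
\end{enumerate}

After discussing related work, we define shadows and recall two algebraic facts. We then treat equality-free formulas, FO$^2$ and ternary predicates, in this order.

\section{Related work}

Symmetric WFOMC for FO$^2$ can be computed in polynomial time in $n$ \cite{vdb2011b,vdb2014}, and it has a closed form \cite{beame}. Tractability extends to a functionality axiom \cite{kl}, and to cardinality constraints and counting quantifiers \cite{kuzelka}. The closed form of \cite{ms} covers cardinality constraints. These works compute the counts from the sentence, and we study the inverse problem.

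The closest work on that problem is by Svato\v{s} et al.\ \cite{svatos}, who need to discard sentences that generate the same unweighted counting sequence. They give sufficient conditions, among them swapping the arguments of a predicate and isomorphism of cell graphs. We keep track of predicate cardinalities as well, and obtain conditions that are both necessary and sufficient. We know of no earlier characterization or decision procedure of this kind.

A related question of S\'os asks whether a graphon is determined by the distributions of the numbers of edges in its samples. Cooley, Kang and Pikhurko \cite{ckp} prove this for several families of two-block models, and they describe the earlier solution for one block by Cs\'oka and by Fox, {\L}uczak and S\'os. Those results compare a block model with all graphons. Ours covers every block model, but compares it only with other block models.

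Counting modulo $p$ through the fixed points of a $p$-group is classical. Our description of the relations fixed by a Sylow subgroup is the directed version of one used by D\"oring, Marx and Wellnitz \cite{dmw} for hardness proofs in subgraph counting. Lemma~\ref{lem:moore} is the nonvanishing of Moore's determinant \cite{moore}. Congruences for model counts go back to Blatter and Specker \cite{bs}, whose periodicity theorem also holds for binary predicates and fails for ternary ones \cite{fm}. Our counterexample uses the inversion of $e^x-1$ by $\log(1+x)$, familiar from the enumeration of graphs without twins \cite{gl}. The terms \emph{king} and \emph{royal} are adapted from \cite{gkv}.

\section{Count Equivalence and Shadows}

Let $\cL$ be a finite set of predicates, all unary or binary until Section~\ref{sec:ternary}. There are no constants or function symbols, and domains are finite and non-empty. For an interpretation $\omega$, the vector $|\omega|\in\NN^{\cL}$ lists the number of true ground atoms of each predicate. We use variables $\bt=(t_P)_{P\in\cL}$ and write $\bt^{c}=\prod_P t_P^{c_P}$ for a vector $c$. For an integer $N$, the expression $g(\bt^N)$ denotes $g$ with each $t_P$ replaced by $t_P^N$.

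For a real function $f$ on interpretations, let
$$Z_n(f)=\sum_{\omega\text{ on }[n]}f(\omega)\,\bt^{|\omega|}.$$
We identify a sentence with the indicator function of its models.

\begin{definition}[Count equivalence]
Sentences $\Phi$ and $\Psi$ over $\cL$ are \emph{count equivalent} if $Z_n(\Phi)=Z_n(\Psi)$ for all $n\geq1$.
\end{definition}

The coefficients of $Z_n(\Phi)$ are the model counts with all cardinalities prescribed. Its values are the symmetric weighted counts in which false atoms have weight $1$, and all other symmetric weighted counts follow by scaling and continuity. So count equivalence means equal counts under all cardinality constraints, and it also means equal WFOMC for all symmetric weights.

\begin{example}\label{ex:run}
Let $\Phi$ and $\Psi$ be the conjunctions of $\exists x\,A(x)\land\exists x\,\neg A(x)$ with, respectively,
$$\forall x\,(A(x)\leftrightarrow B(x))\qquad\text{and}\qquad\forall x\,(A(x)\leftrightarrow\neg B(x)).$$
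They have no common model, yet $Z_2(\Phi)=Z_2(\Psi)=2t_At_B$. The difference first shows in $Z_3$. If we add to both sentences the conjunct
\begin{equation}\label{eq:two}
\forall x\forall y\,\bigl(x\neq y\rightarrow(A(x)\leftrightarrow\neg A(y))\bigr),
\end{equation}
then only the models of size $2$ remain, and the sentences become count equivalent.
\end{example}

\begin{definition}[Shadow]
The \emph{shadow} $G$ of an interpretation $\omega$ on $[s]$ consists of vectors $G_j,G_{ij}\in\NN^{\cL}$, for $j\in[s]$ and $i<j$. For each predicate, $G_j$ counts the true atoms whose only argument is $j$, and $G_{ij}$ counts those whose arguments are $i$ and $j$, in either order. We write $\bar f(G)$ for the sum of $f(\omega)$ over all $\omega$ with shadow $G$.
\end{definition}

The shadow determines $|\omega|$, so $\bar f$ determines every $Z_n(f)$. Call a sentence \emph{undirected} if it has the conjunct $\forall x\forall y\,(R(x,y)\rightarrow R(y,x))$ for every binary $R\in\cL$. An interpretation that satisfies these conjuncts is determined by its shadow.

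\begin{example}
The sentences $\forall x\forall y\,(A(x)\land R(x,y)\rightarrow A(y))$ and $\forall x\forall y\,(A(x)\land R(y,x)\rightarrow A(y))$ are count equivalent, because reversing $R$ preserves shadows. A weight on $(\bk,\bh)$ separates them, since $\bh$ records how many $R$-atoms lead out of $A$.
\end{example}

We need two standard facts.

\begin{lemma}\label{lem:fix}
Let a finite $p$-group act on a finite set $X$, and let $g$ be an invariant function from $X$ to a ring of characteristic $p$. Then the sum of $g$ over $X$ equals its sum over the fixed points.
\end{lemma}
\begin{proof}
Every other orbit has size divisible by $p$. \qed
\end{proof}

\begin{lemma}\label{lem:moore}
Let $\theta_1,\dots,\theta_m,A_1,\dots,A_m$ lie in a field containing $\FF_q$, and let $S_e=\sum_iA_i\theta_i^{q^e}$ for $e\geq0$.
\begin{enumerate}
\item[(a)] If the $\theta_i$ are linearly independent over $\FF_q$ and $S_e=0$ for $m$ consecutive values of $e$, then all $A_i$ are zero.
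\item[(b)] For arbitrary $\theta_i$, if $S_e=0$ for all large $e$, then $S_0=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e_0$ be the first of these values. If the linear system for the $A_i$ were singular, a non-zero polynomial $\sum_{r<m}c_rX^{q^r}$ would vanish at every $\theta_i^{q^{e_0}}$. These elements are independent over $\FF_q$, and the polynomial is an $\FF_q$-linear map. It would thus have $q^m$ roots, which exceeds its degree.

(b) Write $\theta_i=\sum_lc_{il}\eta_l$, with $c_{il}\in\FF_q$ and independent $\eta_l$. Then $S_e=\sum_l(\sum_iA_ic_{il})\eta_l^{q^e}$, and the inner sums vanish by (a). \qed
\end{proof}

\section{Count Equivalence for Equality-Free Formulas}

Let $\omega$ be an interpretation on $D$ and let $\pi:D'\to D$ be onto. The \emph{blow-up} $\pi^*\omega$ is the interpretation on $D'$ in which an atom is true exactly when its image under $\pi$ is true in $\omega$. A function $f$ is \emph{blow-up invariant} if $f(\pi^*\omega)=f(\omega)$ for all $\omega$ and $\pi$. This includes invariance under isomorphism. By induction on formulas, every equality-free sentence is blow-up invariant.

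To recover $\bar f(G)$ we replace each element of $G$ by a block whose size is a power of a prime $p$, and apply Lemma~\ref{lem:fix}. The difficulty is that a cardinality does not say whether an atom lies inside a block or between two blocks. We first describe what can happen inside a block.

Let $W_e=(\ZZ/p)^e$, and let $\Gamma_e$ consist of the permutations
$$(a_1,\dots,a_e)\mapsto\bigl(a_1+g_1,\ a_2+g_2(a_1),\ \dots,\ a_e+g_e(a_1,\dots,a_{e-1})\bigr),$$
where the $g_\ell$ are arbitrary functions. This is a $p$-group, and it is transitive on $W_e$. The \emph{density} of $R\subseteq W_e^2$ is $|R|/p^{2e}$.

\begin{lemma}\label{lem:block}
Let $m\leq e$, and let $\pi:W_e\to W_m$ keep the first $m$ coordinates. Then $R\mapsto\pi^*R$ is a density-preserving bijection from the $\Gamma_m$-invariant binary relations to those $\Gamma_e$-invariant binary relations whose density is an integer multiple of $p^{-m}$.
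\end{lemma}
\begin{proof}
For $\ell\in[e]$ and $\delta\in\ZZ/p$ with $\delta\neq0$, let $O_{\ell,\delta}$ be the set of pairs $(a,a')$ that first differ in coordinate $\ell$ and have $a'_\ell-a_\ell=\delta$. It is invariant and has density $p^{-\ell}$. It is also a single orbit. Indeed, the prefixes of $a$ and $a'$ of length at least $\ell$ differ, so some element of $\Gamma_e$ sends $a$ to $0$ and $a'$ to the word whose only non-zero entry is $\delta$ in position $\ell$. The only other orbit is the diagonal.

The $O_{\ell,\delta}$ with $\ell\leq m$ are the preimages of the corresponding orbits on $W_m^2$. The union of the remaining orbits is the preimage $E$ of the diagonal of $W_m$, and it has density $p^{-m}$. So the density of an invariant relation is a multiple of $p^{-m}$ exactly when the relation contains all of $E$ or none of it. These relations are the preimages of the invariant relations on $W_m$. \qed
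\end{proof}

By this lemma, one fixed set of interpretations describes blocks of many different sizes. Varying the sizes will separate the atoms inside the blocks from the atoms between them.

\begin{theorem}\label{thm:free}
Let $\cL$ contain $b$ binary predicates, and let $f$ be integer-valued and blow-up invariant. Let $G$ be a shadow on $[s]$ and $p$ a prime that does not divide $\bar f(G)$. Then $Z_n(f)\not\equiv0\pmod p$ for some
$$n<p^{\,3(2\cdot3^b)^{s-1}}.$$
\end{theorem}
\begin{proof}
Assume that $Z_n(f)\equiv0\pmod p$ for all $n$ in this range. We show that $p$ divides $\bar f(G)$.

\paragraph{The domains.}
Put $M=3^{b(s-1)}$, $m_1=M$ and $m_{j+1}=2(m_j+M)$, so that $m_j=(3\cdot2^{j-1}-2)M$. For $\bm d\in\{0,\dots,M-1\}^s$, let $D_{\bm d}$ be the disjoint union of the blocks $W_{m_j+d_j}$, $j\in[s]$. Their sizes $N_j=p^{m_j+d_j}$ satisfy
\begin{equation}\label{eq:gap}
(N_1+\dots+N_j)^2<4N_j^2\leq p^{2(m_j+M)}\leq N_{j+1},
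\end{equation}
where the last inequality is for $j<s$. In particular $|D_{\bm d}|<p^{m_s+M}$ lies in the stated range.

The $p$-group $\prod_j\Gamma_{m_j+d_j}$ acts on $D_{\bm d}$. An interpretation is fixed by it exactly when three conditions hold: each unary predicate is constant on each block, each binary predicate is constant on each product of two distinct blocks, and each binary predicate is $\Gamma_{m_j+d_j}$-invariant inside block $j$. To a fixed interpretation we attach the following vectors:
\begin{itemize}
\item $u_j$, the truth values of the unary predicates on block $j$;
\item $x_j\in[0,1]^b$, the densities of the binary predicates inside block $j$;
\item $\beta_{ij}\in\{0,1,2\}^b$ for $i<j$, the number of directions in which each binary predicate holds between blocks $i$ and $j$.
\end{itemize}

\paragraph{What the cardinalities determine.}
The unary cardinalities are $\sum_jN_ju_j$, and they determine every $u_j$. The binary cardinalities are $\sum_jc_j$, where
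$$c_j=N_j^2x_j+N_j\sum_{i<j}N_i\beta_{ij}.$$
Every entry of $c_j$ is a multiple of $N_j$, by transitivity on block $j$. By \eqref{eq:gap}, every entry of $c_1+\dots+c_j$ is less than $N_{j+1}$. This partial sum is therefore the remainder of the total modulo $N_{j+1}$. Hence prescribing $|\omega|$ for a fixed interpretation $\omega$ amounts to prescribing all the $u_j$ and all the vectors
\begin{equation}\label{eq:gamma}
\gamma_j=\frac{p^{m_j}}{N_j^2}\,c_j=p^{m_j}x_j+p^{-d_j}\sum_{i<j}N_i\beta_{ij}.
\end{equation}
By Lemma~\ref{lem:fix} and our assumption, $f$ sums to zero modulo $p$ over the fixed interpretations with any prescribed $u_1,\dots,u_s,\gamma_1,\dots,\gamma_s$.

The last term of \eqref{eq:gamma} is integral, because $d_j<M\leq m_i$. So $\gamma_j$ is integral if and only if $p^{m_j}x_j$ is. Let $\Omega$ be the set of fixed interpretations on $D_{\bm0}$. By Lemma~\ref{lem:block}, blowing up along the truncation $D_{\bm d}\to D_{\bm0}$ is a bijection from $\Omega$ to the fixed interpretations on $D_{\bm d}$ whose $\gamma_j$ are all integral. It preserves $f$, $u_j$, $x_j$ and $\beta_{ij}$. From now on we regard \eqref{eq:gamma} as a function of $\omega\in\Omega$ and $d_1,\dots,d_j$.

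\paragraph{Separating the two terms of \eqref{eq:gamma}.}
Let $\bz_1,\dots,\bz_s$ be disjoint $b$-tuples of variables. We prove the following claim for $k=s,s-1,\dots,0$. \emph{Let $\Omega'\subseteq\Omega$ be obtained by prescribing all the $u_j$, and also $x_j$ and $\beta_{1j},\dots,\beta_{j-1,j}$ for every $j>k$. Then, for all $d_1,\dots,d_k$,}
\begin{equation}\label{eq:claim}
\sum_{\omega\in\Omega'}f(\omega)\prod_{j\leq k}\bz_j^{\gamma_j}=0\qquad\text{in }\FF_p[\bz_1,\dots,\bz_k].
\end{equation}
For $k=s$ we have just shown that every coefficient vanishes.

Assume the claim for some $k\geq1$, and fix $\Omega'$ and $d_1,\dots,d_{k-1}$. Group the terms of \eqref{eq:claim} by $\beta=(\beta_{ik})_{i<k}$, and let $\Omega'_\beta$ be the corresponding part of $\Omega'$. We obtain
$$\sum_\beta A_\beta\,\theta_\beta^{\,p^{M-1-d_k}}=0\qquad(d_k=0,\dots,M-1),$$
where
$$A_\beta=\sum_{\omega\in\Omega'_\beta}f(\omega)\,\bz_k^{\,p^{m_k}x_k}\prod_{j<k}\bz_j^{\gamma_j},\qquad\theta_\beta=\bz_k^{\,p^{1-M}\sum_{i<k}N_i\beta_{ik}}.$$
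Neither $A_\beta$ nor $\theta_\beta$ depends on $d_k$. There are at most $M$ values of $\beta$. The monomials $\theta_\beta$ are distinct, since $2(N_1+\dots+N_i)<N_{i+1}$, and hence they are independent over $\FF_p$. Lemma~\ref{lem:moore}(a) gives $A_\beta=0$ for every $\beta$. Taking the coefficient of a monomial in $\bz_k$ prescribes $x_k$, and this proves the claim for $k-1$.

\paragraph{Recovering the shadow.}
Apply the claim with $k=0$. Prescribe $u_j$ and $x_j\in\{0,1\}^b$ to be the unary and binary parts of $G_j$, and $\beta_{ij}$ to be the binary part of $G_{ij}$. A relation of density $0$ or $1$ is empty or full. So $\Omega'$ consists exactly of the blow-ups, along the map $D_{\bm0}\to[s]$ that sends block $j$ to $j$, of the interpretations with shadow $G$. Equation \eqref{eq:claim} now reads $\bar f(G)\equiv0\pmod p$. \qed
\end{proof}

\begin{corollary}[of Theorem~\ref{thm:free}]\label{cor:free}
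Two equality-free sentences over unary and binary predicates are count equivalent if and only if they have equally many models with each shadow. Two undirected equality-free sentences are count equivalent if and only if they have the same finite models.
\end{corollary}
\begin{proof}
Let $f$ be the difference of the two indicator functions. If $\bar f=0$, then every $Z_n(f)$ is zero. If $\bar f(G)\neq0$, apply the theorem with a prime that does not divide it. For undirected sentences, $\bar f(G)$ is the value of $f$ at the unique undirected interpretation with shadow $G$, or $0$ if there is none. \qed
\end{proof}

In the undirected case we can take $p=2$. A disagreement on $s$ elements then shows in the counts below a domain size that depends only on $s$ and $b$, however long the sentences are. The theorem also makes no use of definability. Consider the classes of simple graphs that are closed under adding and removing a vertex with the same neighbours as another, such as the triangle-free graphs or the $3$-colourable graphs. No two distinct such classes have the same numbers of labelled members with $n$ vertices and $m$ edges for all $n$ and $m$.

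\section{Count Equivalence for FO$^2$}

For two variables we can admit equality. We can also admit \emph{hidden} predicates, which lie outside $\cL$, carry fixed real symmetric weights and are summed out. A sentence with hidden predicates defines the function $f$ that sends an interpretation of $\cL$ to the total weight of its expansions to models.

We recall the closed form of \cite{beame,ms}. Every FO$^2$ sentence has a Scott normal form $\forall x\forall y\,\Phi_0\land\bigwedge_l\forall x\exists y\,\Psi_l$, with quantifier-free $\Phi_0$ and $\Psi_l$. Its new predicates are unary, each model of the sentence expands uniquely to a model of the normal form, other interpretations have no such expansion, and no equality is introduced (see \cite{kl}). We hide the new predicates with weight $1$. Next, we replace $\forall x\exists y\,\Psi_l$ by $\forall x\forall y\,(P_l(x)\rightarrow\neg\Psi_l)$, where $P_l$ is hidden and has weight $-1$ when true and $1$ when false. By inclusion and exclusion, $f$ is unchanged. So we may assume that the sentence is $\forall x\forall y\,\Phi(x,y)$ with $\Phi$ quantifier-free.

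Let $I$ be the set of \emph{types}, the truth assignments to the atoms in $x$ alone that satisfy $\Phi(x,x)$. For types $i,i'$ and an assignment $v$ to the atoms containing both $x$ and $y$, let $n_{ii'v}\in\{0,1\}$ be the value of $\Phi(x,y)\land\Phi(y,x)$ under the lifted interpretation $(i,i',v)$, in which $x\neq y$. Give an assignment the product of the weights of its hidden literals and of a factor $t_P$ for each true atom of each $P\in\cL$. Let $w_i(\bt)$ be this product for $i$, and let $r_{ii'}(\bt)$ be its sum over the $v$ with $n_{ii'v}=1$. Then $Z_n(f)$ equals
\begin{equation}\label{eq:closed}
Z_n(\bt)=\sum_{\sigma\in I^n}\prod_{j}w_{\sigma_j}\prod_{l<j}r_{\sigma_l\sigma_j}
=\sum_{\sum\bk=n}\binom n{\bk}\prod_iw_i^{k_i}r_{ii}^{\binom{k_i}2}\prod_{i<i'}r_{ii'}^{k_ik_{i'}}.
\end{equation}

\begin{definition}[Closed form]
A \emph{closed form} consists of a finite set $I$ and real polynomials $w_i(\bt)$ and $r_{ii'}(\bt)=r_{i'i}(\bt)$, of degree at most $1$ and $2$ respectively in each variable. Its \emph{counts} are the polynomials \eqref{eq:closed}, with $Z_0=1$. A type $i$ is \emph{royal} if $r_{ii}$ is the zero polynomial. We write $I_0$ for the royal types and $I_+$ for the others.
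\end{definition}

Suppose that the hidden binary predicates have positive weights. Then $i$ is royal exactly when $n_{ii}=\sum_vn_{iiv}$ is zero, that is, when no two elements can have type $i$. An equality-free sentence then has no royal types, because a one-element model of its universal form can be blown up. We call an element of royal type a \emph{king}.

\subsection{A Complete Invariant}

For $\kappa\in I^d$ and $i\in I$, put
$$V_\kappa=\prod_{a\in[d]}w_{\kappa_a}\prod_{a<a'}r_{\kappa_a\kappa_{a'}},\qquad U_{\kappa,i}=w_i\prod_{a\in[d]}r_{\kappa_ai}.$$
Take fresh copies $\bt_j$ and $\bt_{lj}$ of $\bt$, for $j\in[s]$ and $l<j$. For $d,s\geq0$ define
\begin{equation}\label{eq:K}
K_{d,s}=\sum_{\kappa\in I_0^d}\ \sum_{\sigma\in I_+^s}V_\kappa(\bt)\prod_{j=1}^s\widetilde Q_j,\qquad
\widetilde Q_j=U_{\kappa,\sigma_j}(\bt_j)\prod_{l<j}r_{\sigma_l\sigma_j}(\bt_{lj}).
\end{equation}
This polynomial describes the models with $d$ kings and $s$ other elements. It records the shadow on the $s$ elements, except that the atoms joining an element to the kings are added to that element's own vector. Of the atoms among the kings it records only the totals. Let $Y_{d,s}$ be the same sum with $\kappa$ ranging over all of $I^d$.

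\begin{lemma}\label{lem:Y}
Two closed forms with the same counts have the same $Y_{d,s}$ for all $d,s$.
\end{lemma}
\begin{proof}
Suppose that the difference of the two polynomials $Y_{d,s}$ has a coefficient $c\neq0$. Consider the subring of $\mathbb R$ generated by the coefficients of both closed forms, by $1/2$ and $1/c$, and by the inverse of one non-zero coefficient of each non-zero $r_{ii}$. It is finitely generated, so its quotient by a maximal ideal is a finite field $\FF_q$. We work over this field. Here $q$ is odd, $c$ remains non-zero, and the royal types are unchanged. We write $\sum^\pm$ for the sum over $(\kappa,\sigma)\in I^d\times I_+^s$ in the first closed form minus the corresponding sum in the second.

Call a sequence $N_1,\dots,N_k$ of powers of $q$ \emph{admissible} if $N_j>(L_j+1)^2$ for every $j$, where $L_j=d+N_1+\dots+N_{j-1}$. Put
$$Q_j=U_{\kappa,\sigma_j}(\bt^{N_j})\;r_{\sigma_j\sigma_j}(\bt^{N_j})^{(N_j-1)/2}\prod_{l<j}r_{\sigma_l\sigma_j}(\bt^{N_lN_j}).$$
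We show, for $k=s,s-1,\dots,0$, that every admissible $N_1,\dots,N_k$ satisfies
\begin{equation}\label{eq:peel}
\pmsum V_\kappa(\bt)\prod_{j\leq k}Q_j\prod_{j>k}\widetilde Q_j=0.
\end{equation}
The case $k=0$ contradicts $c\neq0$.

For $k=s$, split a domain of size $n=d+N_1+\dots+N_s$ into $d$ single elements and blocks of sizes $N_j$. Let $\prod_j\ZZ/N_j$ rotate the blocks, and apply Lemma~\ref{lem:fix} to the first sum in \eqref{eq:closed}. The fixed assignments of types are those that are constant on each block. A block of royal type contributes zero, since $N_j\geq2$. Over $\FF_q$ we have $g(\bt)^N=g(\bt^N)$ whenever $N$ is a power of $q$, so the remaining terms are $V_\kappa\prod_jQ_j$. Thus \eqref{eq:peel} follows from the equality of the two polynomials $Z_n$.

Assume \eqref{eq:peel} for some $k\geq1$, and fix an admissible $N_1,\dots,N_{k-1}$. It extends by $N_k=q^e$ for every large $e$. The factor $Q_k$ is a polynomial in $\bt^{N_k}$. The product $V_\kappa\prod_{j<k}Q_j$ is a term of the first sum in \eqref{eq:closed} for $L_k$ elements, so its degree in each variable is at most $L_k^2<N_k$. The other factors do not contain $\bt$. We may therefore replace $\bt^{N_k}$ in $Q_k$ by a fresh tuple $\bz$. This gives
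$$\pmsum A_{\kappa,\sigma}\;r_{\sigma_k\sigma_k}(\bz)^{(q^e-1)/2}=0\qquad\text{for all large }e,$$
where
$$A_{\kappa,\sigma}=V_\kappa(\bt)\prod_{j<k}Q_j\cdot U_{\kappa,\sigma_k}(\bz)\prod_{l<k}r_{\sigma_l\sigma_k}(\bz^{N_l})\cdot\prod_{j>k}\widetilde Q_j$$
does not depend on $e$.

For each non-royal $i$, choose a square root $\theta_i\neq0$ of $r_{ii}(\bz)$ in an extension of the field of rational functions. The identity becomes $\sum^\pm(A_{\kappa,\sigma}/\theta_{\sigma_k})\,\theta_{\sigma_k}^{q^e}=0$. Lemma~\ref{lem:moore}(b) yields $\sum^\pm A_{\kappa,\sigma}=0$.

This last sum is the left side of \eqref{eq:peel} for $k-1$, after the substitution $\bt_k\mapsto\bz$ and $\bt_{lk}\mapsto\bz^{N_l}$. Before the substitution, the degree is at most $2d+1$ in each variable of $\bt_k$ and at most $2$ in each variable of $\bt_{lk}$. Since $2L_l+1<N_l$ for every $l<k$, the substitution sends distinct monomials within these bounds to distinct monomials. Hence \eqref{eq:peel} holds for $k-1$. \qed
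\end{proof}

\begin{theorem}\label{thm:fo2}
Two closed forms have the same counts if and only if they have the same $K_{d,s}$ for all $d,s\geq0$.
\end{theorem}
\begin{proof}
Setting all $\bt_j$ and $\bt_{lj}$ equal to $\bt$ turns $\sum_d\binom ndK_{d,n-d}$ into $Z_n$. This proves sufficiency.

For necessity, split $Y_{d,s}$ according to the number $c$ of non-royal entries of $\kappa$. This gives
$$Y_{d,s}=K_{d,s}+\sum_{c=1}^d\binom dc K^{*}_{d-c,\,c+s}.$$
The star denotes the following simultaneous substitution, for $a,a'\in[c]$ and $l,j\in[s]$:
$$\bt_a,\ \bt_{aa'}\mapsto\bt,\qquad\bt_{c+j},\ \bt_{a,c+j}\mapsto\bt_j,\qquad\bt_{c+l,c+j}\mapsto\bt_{lj}.$$
It does not depend on the closed form. Lemma~\ref{lem:Y} and induction on $d$, for all $s$ at once, complete the proof. \qed
\end{proof}

\begin{example}[Example~\ref{ex:run} cont'd]
With \eqref{eq:two} in the universal part of the normal form, every type is royal. For both sentences, the only non-zero invariants are $K_{0,0}=1$ and $K_{2,0}=2t_At_B$. They do not say whether the king in $B$ is the king in $A$.
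\end{example}

\begin{corollary}[of Theorem~\ref{thm:fo2}]\label{cor:hidden}
Let $f$ and $f'$ be defined by FO$^2$ sentences with hidden predicates, and suppose that their closed forms have no royal types. Then $Z_n(f)=Z_n(f')$ for all $n$ if and only if $\bar f=\bar f'$.
\end{corollary}
\begin{proof}
Here $K_{d,s}=0$ for $d>0$, and $K_{0,s}=\sum_G\bar f(G)\prod_j\bt_j^{G_j}\prod_{l<j}\bt_{lj}^{G_{lj}}$. \qed
\end{proof}

\subsection{Deciding Count Equivalence}

Theorem~\ref{thm:fo2} still involves infinitely many identities. For undirected sentences they reduce to finitely many.

\begin{theorem}\label{thm:dec}
It is decidable whether two undirected FO$^2$ sentences over $\cL$, possibly with equality, are count equivalent.
\end{theorem}
\begin{proof}
Construct the two closed forms, keeping the symmetry conjuncts in the universal part. The hidden predicates are unary, with weights $\pm1$. A symmetric assignment to a pair is determined by its cardinalities. So $r_{ii'}=\sum_{\beta\in\rho_{ii'}}\bt^\beta$, where $\rho_{ii'}$ is a subset of $\mathcal B=\{0,2\}^b$ and $b$ is the number of binary predicates.

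We have $K_{d,s}=0$ for $d>|I_0|$, and $K_{d,s}$ has degree at most $d^2$ in each variable of $\bt$. By Theorem~\ref{thm:fo2}, it suffices to fix $d$ and a monomial in $\bt$, and to decide whether its coefficients in the two polynomials $K_{d,s}$ agree for all $s$.

Let $\kappa$ range over the royal $d$-tuples of both closed forms, and let $I_\kappa$ be the corresponding set $I_+$. Let $c_\kappa$ be the coefficient of the fixed monomial in $V_\kappa$, negated for the second closed form. Let $u_{\kappa i}(\alpha)$ be the coefficient of $\bt^\alpha$ in $U_{\kappa,i}$, for $\alpha\in\mathcal A=\{0,\dots,2d+1\}^{\cL}$. All these numbers are integers. We must decide whether
$$F(\bm\alpha,\bm\beta)=\sum_\kappa c_\kappa\sum_{\sigma\in I_\kappa^s}\prod_ju_{\kappa\sigma_j}(\alpha_j)\prod_{l<j}[\beta_{lj}\in\rho_{\sigma_l\sigma_j}]$$
vanishes on every complete graph with vertex colours $\alpha_j\in\mathcal A$ and edge colours $\beta_{lj}\in\mathcal B$. Brackets denote truth values.

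Let $C$ be a symmetric $s\times s$ matrix of non-empty subsets of $\mathcal B$. Define $F^{\subseteq}(\bm\alpha,C)$ and $F^{=}(\bm\alpha,C)$ by replacing the last product in $F$ with
$$\prod_{l\leq j}[C_{lj}\subseteq\rho_{\sigma_l\sigma_j}]\qquad\text{and}\qquad\prod_{l\leq j}[C_{lj}=\rho_{\sigma_l\sigma_j}]$$
respectively. We claim that $F$ vanishes identically if and only if $F^=$ does. Since $\rho_{ii}\neq\emptyset$ for non-royal $i$, the value $F(\bm\alpha,\bm\beta)$ is the sum of $F^=(\bm\alpha,C)$ over the $C$ with $\beta_{lj}\in C_{lj}$ for all $l<j$. This gives one direction.

For the other, take $\bm\alpha$, $C$ and a prime $p>2|\mathcal B|$, and colour the complete graph on $[s]\times\ZZ/p$ as follows. The vertex $(j,a)$ gets colour $\alpha_j$. For $l\leq j$, the edge between $(l,a)$ and $(j,a')$ gets colour $g_{lj}(a'-a)$. Here $g_{lj}$ maps $\ZZ/p$ onto $C_{lj}$ if $l<j$, and $g_{jj}$ is an even function from the non-zero residues onto $C_{jj}$. Translation by $\ZZ/p$ preserves this colouring. By Lemma~\ref{lem:fix} and Fermat's little theorem, the value of $F$ on it is congruent to $F^{\subseteq}(\bm\alpha,C)$ modulo $p$. As $p$ can be arbitrarily large, $F=0$ implies $F^{\subseteq}=0$. Finally, $F^{\subseteq}(\bm\alpha,C)$ is the sum of $F^=(\bm\alpha,C')$ over the $C'$ that contain $C$ entrywise, so $F^==0$ by downward induction on $C$.

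It remains to test $F^=$. If $\sigma$ contributes to $F^=(\bm\alpha,C)$, then indices of equal type have equal rows in $C$. So we need only consider matrices $C$ that arise from an $m\times m$ matrix $C^\circ$, with $0\leq m\leq\max_\kappa|I_\kappa|$, by replacing each index with a non-empty class of indices. There are finitely many such $C^\circ$. Fix one, and let $k_{a\alpha}$ be the number of indices of colour $\alpha$ in class $a$.

Group the assignments $\sigma$ by the sets $J_1,\dots,J_m$ of types that they use on the classes. Such an assignment meets the condition in $F^=$ exactly when $\rho_{ii'}=C^\circ_{aa'}$ for all $a,a'$, all $i\in J_a$ and all $i'\in J_{a'}$. Summing over the tuples of non-empty subsets of $I_\kappa$ with this property, inclusion and exclusion gives
$$F^=(\bm\alpha,C)=\sum_\kappa c_\kappa\sum_{J_1,\dots,J_m}\ \prod_{a=1}^m\ \sum_{J\subseteq J_a}(-1)^{|J_a\setminus J|}\prod_{\alpha\in\mathcal A}\Bigl(\sum_{i\in J}u_{\kappa i}(\alpha)\Bigr)^{k_{a\alpha}},$$
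with $0^0=1$. The right side is zero whenever a class is empty, so we may test it on all $(k_{a\alpha})\in\NN^{[m]\times\mathcal A}$. It is an explicit integer combination of functions $\prod_{a,\alpha}y_{a\alpha}^{k_{a\alpha}}$ with integer bases $y_{a\alpha}$. Distinct functions of this form are distinct characters of a monoid, and so they are linearly independent. Collecting terms therefore decides whether the right side vanishes identically. \qed
\end{proof}

\subsection{Identifying Models from Count Distributions}

Consider a Markov logic network whose formulas are quantifier-free, have at most two variables and carry finite weights. The predicates in $\cL$ are observed and any others are latent. Binary predicates may be required to be symmetric or irreflexive. The weight of a world is a product of positive factors over elements and pairs. The network thus has a closed form with $r_{ii}(\bm1)>0$ for all $i$. The generating function of the observed cardinalities is $Z_n(\bt)/Z_n(\bm1)$, and that of the observed shadow is $K_{0,n}/Z_n(\bm1)$.

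The same holds for a \emph{stochastic block model}. Here each vertex independently receives a block $i$ from a finite set with probability $\mu_i$, and vertices in blocks $i,i'$ are then joined independently with probability $p_{ii'}$. Its closed form is $w_i=\mu_i$ and $r_{ii'}=1-p_{ii'}+p_{ii'}t^2$.

\begin{corollary}[of Theorem~\ref{thm:fo2}]\label{cor:mln}
If two such models give the same distribution of $|\omega|$ for every domain size, then they give the same distribution of the shadow of $\omega$ for every domain size. In particular, two stochastic block models whose numbers of edges have the same distribution for every $n$ define the same random graph for every $n$.
\end{corollary}
\begin{proof}
The hypothesis says that $Z_n(\bt)Z'_n(\bm1)=Z'_n(\bt)Z_n(\bm1)$. The left side is the count of a closed form on $I\times I'$, with polynomials $w_i(\bt)w'_{a}(\bm1)$ and $r_{ii'}(\bt)r'_{aa'}(\bm1)$. It has no royal types, and its invariant for $d=0$ is $K_{0,s}Z'_s(\bm1)$. The right side is analogous. Theorem~\ref{thm:fo2} gives $K_{0,s}Z'_s(\bm1)=K'_{0,s}Z_s(\bm1)$, as required. \qed
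\end{proof}

\section{Count Equivalence for Ternary Predicates}\label{sec:ternary}

A ternary predicate can store a binary relation without revealing it in any cardinality. We use this to imitate the conjunct \eqref{eq:two} without equality. For $j\geq1$, let $H_j$ be the relation on $\ZZ/j$ in which $H_j(x,y)$ holds when $y-x\in\{1,\dots,\lfloor j/2\rfloor\}$. Call a relation \emph{circular of sign} $(-1)^{j-1}$ if it is a blow-up of $H_j$.

\begin{lemma}\label{lem:circ}
The finite circular relations of each sign are definable by an equality-free sentence. The signs of all circular relations on $[n]$ sum to $1$ if $n=1$, and to $0$ if $n>1$.
\end{lemma}
\begin{proof}
We first define the relations $H_j$ using equality. For an element $o$, let $x<_oy$ be the formula
$$y\neq o\land\Bigl(x=o\ \lor\ \bigl(H(o,x)\land\neg H(o,y)\bigr)\ \lor\ \bigl((H(o,x)\leftrightarrow H(o,y))\land H(x,y)\bigr)\Bigr).$$
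In $H_j$, the relation $<_0$ is the order $0<1<\dots<j-1$. So $H_j$ satisfies the first-order sentence stating that $H$ is irreflexive and that, for some $o$:
\begin{itemize}
\item $<_o$ is a strict linear order whose cyclic successor map is an automorphism of $H$;
\item every $y\neq o$ satisfies $H(o,y)$ or $H(y,o)$, and at most one satisfies both.
\end{itemize}
Conversely, number a $j$-element model along $<_o$, so that $o=0$. The elements $y$ with $H(0,y)$ form an interval $\{1,\dots,m\}$. By the automorphism, $H(x,y)$ holds exactly when $y-x\in\{1,\dots,m\}$ modulo $j$. The second condition gives $2m\in\{j-1,j\}$, so the model is $H_j$. Moreover, $j$ is even exactly when $H(x,y)\land H(y,x)$ holds for some $x,y$.

Now replace $x=y$ throughout by the formula $x\approx y$, defined as
$$\forall z\,\bigl((H(x,z)\leftrightarrow H(y,z))\land(H(z,x)\leftrightarrow H(z,y))\bigr).$$
The new sentence holds in $H$ exactly when the old one holds in $H/{\approx}$. Distinct elements of $H_j$ are not related by $\approx$. Hence $H/{\approx}\cong H_j$ exactly when $H$ is a blow-up of $H_j$. This proves definability, and it shows that the sign is well defined.

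An automorphism of $H_j$ that fixes $0$ preserves $<_0$, so the $j$ translations are the only automorphisms. The number of blow-ups of $H_j$ on $[n]$ is therefore $(j-1)!\,S(n,j)$, where $S(n,j)$ counts the partitions of $[n]$ into $j$ classes. The signed counts have the exponential generating function
$$\sum_{j\geq1}\frac{(-1)^{j-1}}j(e^x-1)^j=\log(e^x)=x,$$
which proves the second statement. \qed
\end{proof}

\begin{theorem}\label{thm:ternary}
There are count equivalent equality-free sentences $\Phi$ and $\Psi$, over unary predicates $A,B,C,P$ and one ternary predicate $T$, with the following property. Both have models of size $3$, and $\exists x\,(A(x)\land P(x))$ holds in all such models of $\Phi$ and in no such model of $\Psi$.
\end{theorem}
\begin{proof}
Call $(c,x,y)$ \emph{relevant} if $c\in C$ and $x,y$ lie both in $A$ or both in $B$. Let $H(x,y)$ abbreviate $\exists c\,(C(c)\land T(c,x,y))$. Let $\Theta$ state that:
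\begin{itemize}
\item $A,B,C$ partition the domain into non-empty sets;
\item for each relevant triple, exactly one of $T(c,x,y)$ and $T(x,y,c)$ holds, the choice does not depend on $c$, and there are no other true $T$-atoms;
\item the restrictions of $H$ to $A$ and to $B$ are circular.
\end{itemize}
Let $\varepsilon$ be the product of the two signs. The sentence $\Phi$ adds to $\Theta$ that $P$ coincides with $A$ if $\varepsilon=1$ and with $B$ if $\varepsilon=-1$. The sentence $\Psi$ makes the opposite choice. Both can be written without equality, by Lemma~\ref{lem:circ}.

Fix $A,B,C$. The possible relations $T$ correspond bijectively to the pairs of circular relations on $A$ and $B$, and all of them have $|T|=|C|(|A|^2+|B|^2)$. The contribution of $A,B,C$ to $Z_n(\Phi)-Z_n(\Psi)$ is thus a monomial times
$$\bigl(t_P^{|A|}-t_P^{|B|}\bigr)\sum_T\varepsilon.$$
By Lemma~\ref{lem:circ}, the sum vanishes unless $|A|=|B|=1$, and in that case the first factor vanishes. So $\Phi$ and $\Psi$ are count equivalent. On three elements we have $|A|=|B|=1$ and $\varepsilon=1$, which gives the stated property. \qed
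\end{proof}

These two sentences differ already in the unary types of their models, so Corollary~\ref{cor:free} fails for any notion of shadow that retains the unary predicates. We can also drop $C$ and $T$, and make $H\subseteq A^2\cup B^2$ a hidden predicate of weight $1$. The same calculation then shows that the conclusion of Corollary~\ref{cor:hidden} fails for equality-free sentences with hidden predicates and arbitrarily many variables.

\section{Conclusion}

We have determined what symmetric WFOMC, taken over all domain sizes, reveals about a sentence in two settings. For equality-free sentences over unary and binary predicates it reveals exactly the number of models with each shadow, and for undirected sentences this is the set of finite models. For FO$^2$ with equality and hidden predicates it reveals exactly the polynomials $K_{d,s}$. The second characterization gives a decision procedure in the undirected case, and it identifies latent two-variable models from their count distributions up to the direction of atoms. We have not settled whether count equivalence is decidable for directed FO$^2$ sentences, or whether the doubly exponential bound in Theorem~\ref{thm:free} can be lowered.

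\end{document}
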